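# Gaussian Probability of Maximality to Relative Precision in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The *probability of maximality* (PoM) of a Gaussian vector gives, for each of its $n$ entries, the chance that this entry is the largest. Even for independent entries, known guarantees trade speed against accuracy. LITE runs in almost-linear time but converges to a biased surrogate, while the proven cost of consistent quadrature is polynomial in $1/\epsilon$ and in the spread of the parameters. We remove this trade-off. For independent entries with arbitrary means and variances, we compute *every* PoM to *relative* error $\epsilon$ with $O(nL\log^2L)$ arithmetic operations, where $L=\Theta(\log(n/\epsilon))$. At the usual accuracy $\epsilon=1/n$, this is the cost of LITE up to a factor $(\log\log n)^2$. Unless the variances are spread extremely widely, a second algorithm reaches any fixed inverse-polynomial total variation error in optimal time $O(n)$.

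## 1 INTRODUCTION

Many decision rules depend on how likely each action is to be the best one. Thompson sampling draws actions from this distribution (Thompson, 1933), Entropy Search reduces its entropy (Hennig and Schuler, 2012), and probit choice models use it as a likelihood (Thurstone, 1927).

These uses call for relative accuracy. As an example, suppose that one action dominates late in an optimization run. The entropy of the maximizer, and the risk that a shortlist misses it, are then governed by very small probabilities. An additive guarantee says nothing about them.

Menet et al. (2025) give two results for a Gaussian vector whose entries are treated as independent. Their Proposition 1 computes PoM to additive error $\epsilon$ in $O(\kappa n\sqrt{\log(1/\epsilon)}/\epsilon)$ operations, where
$$\kappa=(\mu_{\max}-\mu_{\min}+\sigma_{\max})/\sigma_{\min}.$$
They argue that useful estimates need $\epsilon=\Theta(1/n)$, where this cost is quadratic. Their Proposition 2 reaches the almost-linear cost $O(n\log(\log(n)/\epsilon))$ for fixed parameter ranges. There, however, $\epsilon$ bounds the distance to the limit of the LITE iteration, which is not the PoM.

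The closest other work is the lattice method of Cotton (2021, 2026). It evaluates all $n$ integrands on $M$ shared nodes in $O(nM)$ operations, performs very well in experiments, and also handles structured correlations. We show that in the worst case such a rule needs $M=\Omega(n)$ even for constant accuracy. We know of no earlier almost-linear algorithm with an error bound that holds for all means and variances.

Our contributions are the following.

- We introduce M-POM, a **m**ultipole algorithm that computes all PoMs to relative error $\epsilon$. Its cost is almost linear in $n$ and in $\log(1/\epsilon)$ and does not depend on the parameters (Proposition 1).
- We introduce G-POM, a **g**ridding algorithm with linear time and memory. At $\epsilon=1/n$ it is both asymptotically faster and more accurate than LITE (Proposition 4).
- We derive guarantees for entropy, recall and derivatives (Proposition 5), and a lower bound for shared grids (Proposition 6).

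| Method | Error with respect to PoM | Operations at $\epsilon=1/n$ | Dependence on parameters |
|---|---|---|---|
| Monte Carlo | additive $\epsilon$, randomized | $n^3$ | none |
| Quadrature of Menet et al. | additive $\epsilon$ | $n^2\sqrt{\log n}$ | factor $\kappa$ |
| LITE | not controlled by $\epsilon$ | $n\log n$ | logarithmic |
| Shared lattice | depends on $M$ | $nM$ | $M=\Omega(n)$ in the worst case |
| **M-POM** | relative $\epsilon$ in every entry | $n\log n\,(\log\log n)^2$ | none |
| **G-POM** | total variation $n^{-k}$, fixed $k$ | $n$ | $\sigma_{\max}/\sigma_{\min}\le e^{n^{1/4}}$ |

*Table 1: Guarantees for independent entries.*

## 2 PRELIMINARIES

Let $F$ be a Gaussian vector indexed by a set $\mathcal X$ of $n\ge2$ arms, and let $p_x=\mathbb P[F_x\ge F_y\ \forall y]$.

**Assumption 1.** The entries $F_x\sim\mathcal N(\mu_x,\sigma_x^2)$ are independent, and $\sigma_x>0$.

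Our $p$ is the vector that Menet et al. call $\tilde p$ and that LITE approximates. Our results do not reduce the error caused by ignoring correlations.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $h=-\ln\Phi$. The function $h$ is positive, decreasing and convex. Define
$$z_x(t)=\frac{t-\mu_x}{\sigma_x},\qquad H=\sum_x h(z_x),\qquad \chi_x=\tfrac12z_x^2+H,\qquad \psi_x=\chi_x-h(z_x).$$
We call $H$ the *field*. Both $\chi_x$ and $\psi_x$ are convex. Conditioning on $F_x$ gives
$$p_x=\frac1{\sqrt{2\pi}\,\sigma_x}\int_{\mathbb R}e^{-\psi_x(t)}\,dt.\tag{1}$$

As in the works above, we count operations on real numbers. Arithmetic, comparisons, square roots, $\exp$, $\ln$ and $\Phi$ have unit cost. G-POM also rounds numbers of size $O(n)$ to index an array.

Given $\epsilon\in(0,1/2]$, put
$$L=\lceil\log_2(n/\epsilon)\rceil+L_0,\qquad\delta=2^{-L},\qquad R=24\sqrt L,\qquad\ell_x=\mu_x-R\sigma_x,$$
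where $L_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $L_0$. The *oscillation* of a function on an interval is its supremum minus its infimum there.

## 3 ALMOST-LINEAR TIME POM ESTIMATION WITHOUT BIAS

Our main result is the following. All proofs are in Appendix A.

**Proposition 1.** *Under Assumption 1, the deterministic algorithm M-POM returns a probability vector $q$ with*
$$e^{-\epsilon}p_x\le q_x\le e^{\epsilon}p_x\qquad\text{for all }x\in\mathcal X.$$
*It uses $O(nL\log^2L)$ operations and $O(nL\log L)$ memory, with absolute constants.*

No lower bound on $p_x$ is required. The algorithm has three steps.

**First step.** We compress the field. At a point $t$, arm $x$ is *far* if $t<\ell_x$, *near* if $|z_x(t)|\le R$, and *inactive* otherwise. Inactive arms are negligible. The contribution of a near arm is close to a polynomial on each of $O(\log L)$ intervals. A far arm contributes a quadratic plus a potential of logarithmic type, and we sum these potentials by multipole expansions.

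**Informal Proposition 2** (formalized in Appendix A.2). *The line splits into $O(n\log L)$ cells. On each cell, $H$ is described to error $O(n\delta)$ by $O(L)$ numbers.*

**Second step.** We locate the mass of each integrand in (1). The integrands can live at $n$ different places and scales, so each arm receives its own domain of integration.

**Informal Proposition 3** (formalized in Appendix A.2). *For each arm $x$ we can find at most five intervals, called windows, that carry all but a fraction $\delta$ of $p_x$ and on which $\chi_x$ has oscillation $O(L)$.*

**Third step.** A window may contain many cells, so the arms must share work. If windows of $x$ and $y$ overlap, then $\chi_y-\chi_x$ is a quadratic with oscillation $O(L)$ on the overlap. The ratio $e^{-\psi_x}/e^{-\chi_y}$ is therefore close, in relative terms, to a piecewise polynomial of degree $O(L)$ with few pieces. Thus $O(L)$ moments of $e^{-\chi_y}$ serve every arm whose window meets that of $y$, however small its PoM is.

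> **Algorithm 1 (M-POM)**
> 1. Build the cells and the compressed field.
> 2. Find the windows of all arms.
> 3. Cover the windows greedily by blocks, each inside a window of some arm $y$.
> 4. On each block, tabulate cumulative moments of an approximation to $e^{-\chi_y}$.
> 5. Evaluate (1) from these moments and normalize.

### 3.1 Linear time

If total variation accuracy suffices, a simpler method removes all logarithms. G-POM spreads each arm onto a constant number of nodes of a grid in parameter space. It integrates once per node and interpolates the results back to the arms.

**Proposition 4.** *Fix an integer $k\ge1$. Under Assumption 1 and $\ln(\sigma_{\max}/\sigma_{\min})\le n^{1/4}$, the deterministic algorithm G-POM returns a probability vector $q$ with $d_{TV}(p,q)\le n^{-k}$. It uses $O_k(n)$ operations and memory.*

The means are unrestricted. The order $n$ is optimal because the output has $n$ entries.

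### 3.2 Properties of M-POM

**Proposition 5.** *Let $q$ be the output of M-POM.*

1. *The Shannon entropies of $q$ and $p$ differ by a factor of at most $e^{3\epsilon}$.*
2. *Let $T$ index the $k$ largest entries of $q$. Then $\mathbb P[\arg\max F\notin T]$ is at most $e^{2\epsilon}$ times its minimum over sets of size $k$.*
3. *If $\sum_yv_y^2/\sigma_y^2\le1$, then all $n$ derivatives $\langle v,\nabla_\mu\ln p_x\rangle$ can be computed to additive error $\epsilon$ in $O(nL\log^2L)$ operations.*

## 4 LANDSCAPE OF POM ESTIMATION

**Threshold estimators.** EST (Wang et al., 2016), VAPOR (Tarbouriech et al., 2023), F-LITE and the $v$-LITE family (Petriconi et al., 2026) compare every arm with a single threshold. Further iterations do not remove the resulting bias. For two arms with unit variances and means $-2a$ and $0$, F-LITE converges to $q_1=\Phi(-a)$, whereas $p_1=\Phi(-\sqrt2a)$. These values are $0.159$ and $0.079$ at $a=1$, and their ratio is unbounded as $a\to\infty$.

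**Shared grids.** Formula (1) is classical. Computing the field once for all arms is the idea of Cotton (2021), and Menet et al. use it too. Inariba (2026) analyzes a shared grid for the Plackett–Luce model. The next result covers rules that sample the integrands with common nonnegative weights, such as the lattice of Cotton (2026). Its instance has exponentially spread variances.

**Proposition 6.** *Let $n\ge100$, $\Phi(-a)=4/n$, $\sigma_x=2^x$ and $\mu_x=-a2^x$ for $x=1,\dots,n$. Choose any $M\le n/100$ nodes $t_i$ and weights $w_i>0$. The probability vector $q_x\propto\sigma_x^{-1}\sum_iw_ie^{-\psi_x(t_i)}$ satisfies $d_{TV}(p,q)>0.08$.*

**Fast summation.** Multipole expansions are due to Greengard and Rokhlin (1987). Operation counts independent of the point distribution go back to Callahan and Kosaraju (1995), and Lemma 4 is a one-dimensional variant of these methods. Translating expansions by FFT is also standard; see Bishop (2010). G-POM borrows the particle-mesh idea (Hockney and Eastwood, 1981). Botev (2017) uses a change of measure to estimate a single Gaussian probability to relative accuracy by simulation. What we add is a way to localize and integrate all $n$ exponentiated fields together, with relative accuracy and at a cost independent of the parameters.

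## 5 FUTURE WORK

**Finite precision.** Our bounds assume exact arithmetic. We have not analyzed rounding or implemented the algorithms, and the constants are large. In particular, the running sums in Appendix A would need local bases in floating point. M-POM also needs more memory than LITE.

**Dependence.** Some restriction on the covariance is likely to be necessary, by a standard reduction. Given a partial order on $m$ elements and independent standard normals $Z_i$, take $F_0=0$ and $F_{ij}=Z_i-Z_j$ for $i\prec j$. Then $m!\,p_0$ is the number of linear extensions, and computing this number is #P-complete (Brightwell and Winkler, 1991). It remains open which structured covariances admit an analogue of Proposition 1.

## 6 CONCLUSION

For independent Gaussian entries, almost-linear time does not require a biased surrogate. All PoMs can be computed to relative error $\epsilon$ at a cost almost linear in $n\log(n/\epsilon)$, uniformly over all means and variances. Under a mild condition on the variances, inverse-polynomial total variation error takes linear time.

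## A PROOFS

### A.1 Conventions

**(T) Truncation.** If $f$ is analytic with $|f|\le B$ on a disc, then its degree-$d$ Taylor polynomial is within $B2^{-d}$ of $f$ on the concentric disc of half the radius. This follows from Cauchy's estimates. Applied to the variable $1/(b-\zeta)$, it also covers series at infinity.

**(F) Fast arithmetic.** Each of the following takes $O(d\log d)$ operations (Aho et al., 1975; Brent, 1976): a convolution of length $d$; an affine substitution in a polynomial of degree $d$; the first $d$ coefficients of the exponential or logarithm of a power series.

**Expansions.** An *expansion* with center $b$ is a function $m\ln(b-\zeta)+\sum_{i=1}^L\alpha_i(b-\zeta)^{-i}$. With $s=b'-b$ and $u=1/(b'-\zeta)$, we have
$$\ln(b-\zeta)=\ln(b'-\zeta)-\sum_{j\ge1}\frac{(su)^j}j,\qquad(b-\zeta)^{-i}=\sum_{j\ge i}\binom{j-1}{i-1}s^{j-i}u^j.$$
So the first $L$ coefficients of a series about $b'$ are determined exactly by $m$ and the first $L$ coefficients about $b$. Similarly,
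$$(b-\zeta)^{-i}=\sum_{j\ge0}\binom{i+j-1}{j}(b-t)^{-i-j}(\zeta-t)^j.$$
After rescaling by factorials, both maps are convolutions. Changing the center of an expansion, or finding $O(L)$ of its Taylor coefficients at a point $t<b$, thus costs $O(L\log L)$.

**Tame functions.** A real function $f$ is *tame* on a compact interval $I$ with midpoint $c$ if it extends analytically to the disc $|\zeta-c|\le|I|$ with $|f(\zeta)-f(c)|=O(L)$ there. A sum of two tame functions is tame. A quadratic with oscillation $O(L)$ on $I$ is tame on $I$, by interpolation at the endpoints and the midpoint.

The lemmas in Appendix A.3 are used below. Lemmas 1–4 are self-contained, and Lemma 5 uses only Proposition 2.

### A.2 Propositions

**Proposition 2.** *In $O(nL\log^2L)$ operations and $O(nL\log L)$ memory, one can split $\mathbb R$ into $O(n\log L)$ closed cells with disjoint interiors, and compute functions $Q_E,D_E,P_E$ for each cell $E$, with the following properties.*

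*(a) On $E$, $|H-Q_E-D_E-P_E|=O(n\delta)$.*

*(b) $Q_E$ is a quadratic with $Q_E''=A_E\ge0$. $D_E$ is a polynomial of degree at most $L$ plus one expansion. $P_E$ is a polynomial of degree at most $2L$ that is tame on every compact subinterval of $E$, and $P_E=0$ if $E$ is unbounded.*

*(c) Either $A_E=0$ and $D_E=0$, or there is a known $\mu_E$ such that, for every $t\in E$, we have $d(t):=\mu_E-t\ge R/\sqrt{A_E}$ and $D_E$ is analytic on $|\zeta-t|\le d(t)/10$ with*
$$|D_E'|\le\sqrt{nA_E},\qquad|D_E''|\le A_E/2,\qquad|D_E'''|\le A_E/d(t).$$

*Proof.* For each arm $x$ and each interval $J$ of Lemma 2, call $\mu_x+\sigma_xJ$ a *panel* and attach to it the polynomial $P_J(z_x(t))$. There are $O(n\log L)$ panels. Let $w(t)$ be the sum of the reciprocal lengths of the panels containing $t$. Then $\int w$ equals the number of panels.

Cut the line at all panel endpoints and at the points of Lemma 4. On the interior of each bounded piece $I$, the function $w$ is constant. Divide $I$ into $\max(1,\lceil w|I|\rceil)$ equal parts. This gives $O(n\log L)$ cells, and $w|E|\le1$ for each bounded cell $E$.

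Let $\mathcal Y$ be the set of arms that are far in the interior of $E$. Let $Q_E=\sum_{x\in\mathcal Y}Q_x$, with $Q_x$ as in Lemma 3, and take $D_E$ from Lemma 4. Let $P_E$ be the sum of the polynomials of the panels containing $E$. An inactive arm contributes at most $h(R)\le e^{-R^2/2}\le\delta$ to $H$. Lemmas 2–4 now give (a).

A complex point within distance $|E|$ of $E$ is, for each panel containing $E$, within one panel length of that panel. At such a point Lemma 2 gives $|P_E'|=O(Lw)=O(L/|E|)$. This proves (b).

For (c), suppose $\mathcal Y\ne\emptyset$ and let $\mu_E=\min_{x\in\mathcal Y}\mu_x$. We have $A_E=\sum_{x\in\mathcal Y}\sigma_x^{-2}$, and $\mu_x-t\ge R\sigma_x$ for $x\in\mathcal Y$ and $t\in E$. Hence
$$\sum_{x\in\mathcal Y}(\mu_x-t)^{-2}\le A_E/R^2,$$
and in particular $d(t)\ge R/\sqrt{A_E}$. By Lemma 3, $|k_x(\zeta)-\ln(\mu_x-t)|\le2$ on $|\zeta-t|\le(\mu_x-t)/2$. Apply Cauchy's estimates to each $k_x$ and to the error in Lemma 4. For $|\zeta-t|\le d(t)/10$ and $i=1,2,3$, this gives
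$$|D_E^{(i)}(\zeta)|=O\Big(\sum_{x\in\mathcal Y}(\mu_x-t)^{-i}\Big).$$
The three bounds are $O(\sqrt{nA_E}/R)$ by Cauchy–Schwarz, $O(A_E/R^2)$, and $O(A_E/(R^2d(t)))$. For large $L_0$, they imply (c).

By (F), writing a panel polynomial in powers of $t$ costs $O(L\log L)$. Sort the cut points and sweep across them. Add each polynomial to a running sum when its interval begins, and subtract it when the interval ends. This costs $O(L)$ per endpoint and per cell, which gives the stated bounds. ∎

**Proposition 3.** *With $O(nL\log L)$ further operations, one can find for every arm $x$ at most five compact intervals in $[\ell_x,\infty)$ with disjoint interiors. They carry at least a fraction $1-\delta$ of the integral (1), and $\chi_x$ has oscillation $O(L)$ on each.*

*Proof.* **Reduction to a sublevel set.** Let $\Omega=\{\psi_x\le\min\psi_x+L\}$. Consider one side of the minimizer, and let $\beta$ be its distance to the boundary of $\Omega$. By convexity, at distance $s$ the function $\psi_x-\min\psi_x$ is at most $Ls/\beta$ for $s\le\beta$ and at least $Ls/\beta$ for $s\ge\beta$. Integrating shows that the complement of $\Omega$ carries a fraction at most $e^{-L}\le\delta$.

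Since $\psi_x-z_x^2/2$ is decreasing, $\psi_x(t)\ge\psi_x(\mu_x)+z_x(t)^2/2$ for $t\le\mu_x$. Hence $\Omega\subset[\ell_x,\infty)$. On that half-line $h(z_x)\le h(-R)=O(L)$, and $\chi_x\ge\psi_x$ everywhere. With $K=L+h(-R)$, it therefore suffices to cover
$$\Omega'=\{\chi_x\le\min\chi_x+K\}$$
and to intersect the resulting intervals with $[\ell_x,\infty)$.

**Search among the cells.** Let $t_1<\dots<t_N$ be the cell endpoints. Proposition 2 gives each $H(t_j)$ to within $1$. Compute, once for all arms, the lower convex envelope $\hat H$ of these approximate values. Since $H-1$ is a convex minorant of the data, $|\hat H(t_j)-H(t_j)|\le1$.

The numbers $v_j=z_x(t_j)^2/2+\hat H(t_j)$ are values of a strictly convex function, and $|v_j-\chi_x(t_j)|\le1$. Binary search finds $v=\min_jv_j$ and the range $i\le j\le i'$ on which $v_j\le v+K+2$.

The interval $\{\chi_x\le v+K+1\}$ contains $\Omega'$ and the point $t_j$ that minimizes $v_j$. It contains neither $t_{i-1}$ nor $t_{i'+1}$, when these exist. So $\Omega'$ is covered by $[t_i,t_{i'}]$ and the two adjoining cells.

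On $[t_i,t_{i'}]$, convexity gives $\chi_x\le U:=v+K+3$. If $i<i'$, remove from this interval a cell $[t_j,t_{j+1}]$ containing its midpoint. For $t\in[t_i,t_j]$ we can write $t_j=\lambda t+(1-\lambda)t_{i'}$ with $\lambda\ge1/2$. Then
$$v-1\le\chi_x(t_j)\le U-\lambda\,(U-\chi_x(t)).$$
So $\chi_x$ has oscillation at most $2K+8$ on $[t_i,t_j]$. By symmetry the same holds on $[t_{j+1},t_{i'}]$. These two intervals are windows.

**Search inside a cell.** At most three cells remain. On such a cell $E$, put $f=z_x^2/2+Q_E+D_E$. By Proposition 2, $\chi_x-f$ has oscillation at most some known $K_1=O(L)$ on $E$. Hence $\Omega'\cap E\subset\{f\le\min_Ef+K+K_1\}$, and Lemma 5 supplies a window for $E$. The cost per arm is $O(\log N+L\log L)=O(L\log L)$. ∎

**Proof of Proposition 1.** Apply Propositions 2 and 3, and discard windows of length zero.

**Blocks.** Repeat the following until the union of the windows is covered. Let $s$ be the infimum of its uncovered part. Among the windows containing $s$, choose one with the largest right endpoint $s'$. Declare $[s,s']$ a *block*, owned by the arm to which that window belongs.

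This takes $O(n\log n)$ operations and yields $O(n)$ blocks with disjoint interiors. Each window overlaps at most two blocks in positive length. Otherwise it would contain the left endpoint of a middle block and extend beyond that block, contradicting the greedy choice.

**A shared weight.** Let $B$ be a block with owner $y$, and let $I=B\cap E$ for a cell $E$. There are $O(n\log L)$ such intervals of positive length. Put
$$f=z_y^2/2+Q_E+D_E,\qquad A=\sigma_y^{-2}+A_E.$$
Both $\chi_y$ and $\chi_y-f$ have oscillation $O(L)$ on $I$, so $f$ does too. Since $f''\ge A/2$, comparing $f$ at the midpoint and the endpoints gives $A|I|^2=O(L)$.

We can therefore split $I$ into $O(1)$ parts $I'$ of length at most $R/(10\sqrt A)$. Let $c$ be the midpoint of $I'$. By Proposition 2(c), $|f''|\le3A/2$ on the disc $|\zeta-c|\le|I'|$. On that disc,
$$|f(\zeta)-f(c)-f'(c)(\zeta-c)|\le\tfrac34A|I'|^2=O(L).$$
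Taking for $\zeta$ an endpoint of $I'$ shows that $|f'(c)|\,|I'|=O(L)$. Thus $f$ is tame on $I'$, and so is $f+P_E$.

Apply Lemma 1 to $-(f+P_E)$ on every part. We obtain a piecewise polynomial $g$, of degree $O(L)$ and with $O(n\log L)$ pieces, such that
$$g=(1+O(n\delta))\,e^{-\chi_y}\quad\text{on each block with owner }y.$$
Set $g=0$ outside the blocks.

**The ratios.** Let $W$ be a window of $x$, and $B$ an overlapping block with owner $y$. On $W\cap B$,
$$e^{-\psi_x}=e^{-\chi_y}\exp\big(\tfrac12(z_y^2-z_x^2)+h(z_x)\big).$$
The quadratic $\frac12(z_y^2-z_x^2)=\chi_y-\chi_x$ has oscillation $O(L)$ there, so it is tame on every subinterval.

Cut $W\cap B$ at the panel endpoints of $x$, which gives $O(\log L)$ parts. Recall that $W\subset[\ell_x,\infty)$. On each part, replace $h(z_x)$ by its panel polynomial, or by $0$ where $x$ is inactive. This changes the exponent by $O(\delta)$ and makes it tame. Lemma 1 gives a polynomial $u=\sum_ju_jt^j$ of degree $O(L)$ with
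$$u\,g=(1+O(n\delta))\,e^{-\psi_x}\quad\text{on that part}.\tag{2}$$
Over all arms there are $O(n\log L)$ parts.

**Moments.** Let $\mathcal M_j(s)=\int_{-\infty}^st^jg(t)\,dt$. Refine the pieces of $g$ at the endpoints of all parts. On a refined piece $[\alpha,\beta]$, where $g=\sum_ig_it^i$,
$$\mathcal M_j(\beta)-\mathcal M_j(\alpha)=\sum_ig_i\,\frac{\beta^{i+j+1}-\alpha^{i+j+1}}{i+j+1}.$$
One convolution evaluates this for all $O(L)$ required values of $j$. Prefix sums then give all moments at all endpoints. The integral of $ug$ over a part $[\alpha,\beta]$ is $\sum_ju_j(\mathcal M_j(\beta)-\mathcal M_j(\alpha))$.

Let $\hat q_x$ be the sum of these integrals over the parts of $x$, divided by $\sqrt{2\pi}\sigma_x$. The integrand in (1) is positive. So (2) and Proposition 3 give $\hat q_x=(1+O(n\delta))p_x$. Since $n\delta\le2^{-L_0}\epsilon$, a large $L_0$ ensures $|\ln(\hat q_x/p_x)|\le\epsilon/2$. Normalizing at most doubles this error.

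We have handled $O(n\log L)$ pieces and parts. Each took $O(L\log L)$ operations and $O(L)$ memory. ∎

**Proof of Proposition 4.** For $n$ below a constant depending on $k$, use Proposition 1. Otherwise put $\gamma=n^{-k-3}$ and $\rho=\sqrt{2\ln(1/\gamma)}$. Write $a\lesssim b$ for $a\le(\ln n)^{O_k(1)}b$.

**Truncation.** Shift and scale so that $\sigma_{\min}=1$ and $\max_x(\mu_x-\rho\sigma_x)=0$. Retain only the arms with $\mu_x+\rho\sigma_x\ge0$. Each retained arm has
$$\theta_x=(\mu_x/\sigma_x,\ \ln\sigma_x)\in\Theta:=[-\rho,\rho]\times[0,n^{1/4}].$$
Outside an event of probability $3n\gamma$, we have $|F_x-\mu_x|<\rho\sigma_x$ and $F_x\notin(0,\gamma)$ for all $x$. In that case the maximum is positive, it is attained by a retained arm, and its logarithm lies in $U=[\ln\gamma,\ n^{1/4}+\ln(2\rho)]$.

Define
$$\Lambda(u,\theta)=h(e^{u-\theta_2}-\theta_1),\qquad H^\circ(u)=\sum_{x\text{ retained}}\Lambda(u,\theta_x),\qquad f(u,\theta)=-e^{-H^\circ(u)}\,\partial_u\Lambda(u,\theta).$$
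For retained $x$, the integral $p_x'=\int_Uf(u,\theta_x)\,du$ is the probability that $x$ is the best retained arm and $\ln F_x\in U$. Put $p'_x=0$ for the other arms. Then $\|p-p'\|_1\le6n\gamma$.

**Smoothness.** The function $r=\phi/\Phi=-h'$ satisfies $r'=-r(z+r)$. The standard tail bounds for $\Phi$ give $r=O(1+|z|)$ and $r=O((1+|z|)h)$. By induction, $|h^{(j)}(z)|=O_j((1+|z|)^jh(z))$.

Put $z=e^{u-\theta_2}-\theta_1$, so that $z\ge-\rho$ and $e^{u-\theta_2}\le|z|+\rho$. Every partial derivative of $\Lambda$ of order $j$ is then $O_j((\rho+|z|)^{2j}h(z))$. For $j=O_k(1)$, this is $\lesssim\Lambda\lesssim1$ when $z\le\rho$. When $z>\rho$, it is $O_k(e^{-z^2/4})=O_k(1/n)$.

Summing over the arms, the derivatives of $H^\circ$ are $\lesssim1+H^\circ$. Since $(1+H^\circ)^je^{-H^\circ}=O_j(1)$, all derivatives of $f$ of order $O_k(1)$ are $\lesssim1$.

**Gridding.** Cut $U\times\Theta$ into boxes with sides of length between $\eta/2$ and $\eta=n^{-1/8}$. In each box, use tensor Lagrange interpolation with $J=8(k+3)$ equispaced nodes per coordinate. The basis functions are bounded by $O_k(1)$. The interpolation errors for $\Lambda$ and $f$ are $\lesssim\eta^J=\gamma$.

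There are $\lesssim n^{3/8}$ nodes $u_i\in U$ and $\lesssim n^{1/2}$ nodes $\vartheta\in\Theta$. Let $\lambda_{x\vartheta}$ be the interpolation weights at $\theta_x$; at most $J^2$ of them are nonzero for each $x$. Let $w_i$ be the integral of the basis function of $u_i$. G-POM computes, in this order,
$$a_\vartheta=\sum_x\lambda_{x\vartheta},\qquad\tilde H_i=\sum_\vartheta a_\vartheta\Lambda(u_i,\vartheta),$$
$$\pi_\vartheta=-\sum_iw_ie^{-\tilde H_i}\partial_u\Lambda(u_i,\vartheta),\qquad\hat q_x=\sum_\vartheta\lambda_{x\vartheta}\pi_\vartheta,$$
with $\hat q_x=0$ for discarded arms. The first and last sums cost $O_k(n)$. The other two cost $\lesssim n^{7/8}$.

We have $|\tilde H_i-H^\circ(u_i)|\lesssim n\gamma$. So $\hat q_x$ is the integral over $U$ of the interpolant of $f$ at $\theta_x$, with node values perturbed by $\lesssim n\gamma$. Therefore
$$\|\hat q-p\|_1\lesssim n\,|U|\,n\gamma\lesssim n^{-k-3/4}.$$
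Setting negative entries to zero and normalizing at most doubles this error. ∎

**Proof of Proposition 5.** Summing the bound of Proposition 1 shows that $e^{-\epsilon}\le q(T)/p(T)\le e^\epsilon$ for every nonempty set $T$.

1. The odds $o_x=(1-p_x)/p_x$ change by a factor of at most $e^{2\epsilon}$ when $p$ is replaced by $q$. The function $\ln(1+o)$ is increasing, concave and zero at $0$. So $\ln(1/p_x)=\ln(1+o_x)$ changes by at most the same factor. Each term of the entropy thus changes by a factor of at most $e^{3\epsilon}$.

2. For any set $T'$ of size $k$, we have $p(T^c)\le e^\epsilon q(T^c)\le e^\epsilon q(T'^c)\le e^{2\epsilon}p(T'^c)$.

3. The Gaussian measure of a translate of a convex set is a log-concave function of the translation (Prékopa, 1973). So $s\mapsto\ln p_x(\mu+sv)$ is concave. Its second derivative equals
$$\operatorname{Var}\Big[\sum_yv_yF_y/\sigma_y^2\ \Big|\ x\text{ is maximal}\Big]-\sum_yv_y^2/\sigma_y^2\ge-1.$$
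Run M-POM with accuracy $\epsilon^2/4$ at $\mu$ and at $\mu+\epsilon v$. The difference quotient of $\ln q_x$ has error at most $\epsilon/2+\epsilon/2$. ∎

**Proof of Proposition 6.** Let $r=\phi/\Phi$. The function $-\ln r$ is increasing and convex. Indeed, for a standard normal $Z$, its first two derivatives at $z$ are $\mathbb E[z-Z\mid Z\le z]$ and $\operatorname{Var}[Z\mid Z\le z]$.

At a node $t$, the contributions to the arms are proportional to $c_x=2^{-x}r(a+2^{-x}t)$. We claim that $\sum_xc_x\le7\max_xc_x$. Write $c_x/c_{x+1}=2e^{-\gamma_x}$, where
$$\gamma_x=\ln r(a+s)-\ln r(a+2s),\qquad s=2^{-x-1}t.$$
If $t\le0$, then $\gamma_x\le0$ and the claim follows from a geometric series.

If $t>0$, convexity gives $\gamma_x\ge2\gamma_{x+1}>0$. The indices then form three consecutive ranges:

- In the first, $\gamma_x\ge2\ln2$, so $c_x\le c_{x+1}/2$.
- In the second, $\frac12\ln2<\gamma_x<2\ln2$. It has at most two indices.
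- In the third, $\gamma_x\le\frac12\ln2$, so $c_{x+1}\le c_x/\sqrt2$.

Hence $\sum_xc_x\le\big(1+2+(1-2^{-1/2})^{-1}\big)\max_xc_x$, which proves the claim.

Form a set $T$ by taking, for each node, an arm that maximizes $c_x$. Then $|T|\le M$ and $q(T)\ge1/7$. On the other hand,
$$p(T)\le\mathbb P[\max F\le0]+\sum_{x\in T}\mathbb P[F_x>0]\le e^{-4}+4M/n<0.06.$$
So $d_{TV}(p,q)\ge q(T)-p(T)>0.08$. ∎

### A.3 Lemmas

**Lemma 1** (Tame exponents). *Let $f$ be a polynomial of degree $O(L)$ plus at most one expansion, and suppose $f$ is tame on $I$. In $O(L\log L)$ operations one can compute a polynomial of degree $O(L)$ that approximates $e^f$ on $I$ with relative error at most $\delta$.*

*Proof.* Let $c$ be the midpoint of $I$. For some constant $C$, the modulus of $e^{f-f(c)}$ lies in $[e^{-CL},e^{CL}]$ on the disc $|\zeta-c|\le|I|$. By (T), the degree-$d$ Taylor polynomial of $e^f$ has relative error at most $e^{2CL}2^{-d}$ on $I$. So $d=O(L)$ suffices. Its coefficients are computed by (F) and the formulas for expansions. ∎

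The next two lemmas use the Mills ratio
$$Y(w)=\int_0^\infty e^{-ws-s^2/2}\,ds,$$
which satisfies $\Phi(-w)=1-\Phi(w)=\phi(w)Y(w)$ for all complex $w$.

**Lemma 2** (Near arms). *In $O(L\log^2L)$ operations one can split $[-R,R]$ into $O(\log L)$ intervals $J$ and compute polynomials $P_J$ of degree at most $2L$. They satisfy $|h-P_J|=O(\delta)$ on $J$, and $|P_J'(\zeta)|=O(L/|J|)$ for complex $\zeta$ within distance $|J|$ of $J$.*

*Proof.* We first show that, for an absolute constant $c_0>0$ and every real $z$, the function $h$ extends analytically to $|\zeta-z|\le c_0(1+|z|)$ with $|h|=O((1+|z|)^2)$.

Suppose $|\operatorname{Im}w|\le\operatorname{Re}w$ and $\operatorname{Re}w\ge2$. Then $|\phi(w)|\le(2\pi)^{-1/2}$ and $|Y(w)|\le(\pi/2)^{1/2}$. So $|1-\Phi(w)|\le1/2$, and $h$ is analytic and bounded at such $w$. Moreover,
$$|wY(w)-1|\le|w|\int_0^\infty\tfrac12s^2e^{-s\operatorname{Re}w}\,ds=\frac{|w|}{(\operatorname{Re}w)^3}\le\frac12.$$
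Therefore
$$h(-w)=\tfrac12w^2+\ln(\sqrt{2\pi}\,w)-\ln(wY(w))\tag{3}$$
is analytic there and of size $O(|w|^2)$. This covers the discs of radius $|z|/2$ about all $z$ with $|z|\ge4$. For $|z|\le4$, use compactness and the positivity of $\Phi$ on the real line.

Now choose the intervals so that $1+|z|$ changes by a factor of at most $1+c_0/10$ on each, with $0$ as an endpoint. Then $O(\log R)$ intervals suffice. On the disc of radius $10|J|$ about the midpoint of $J$, we have $|h|=O(L)$.

Let $P_J$ be the degree-$2L$ Taylor polynomial at that midpoint. On the disc of radius $5|J|$, (T) gives $|h-P_J|=O(L4^{-L})=O(\delta)$, and hence $|P_J|=O(L)$. Cauchy's estimate bounds $P_J'$. The Taylor coefficients of $\phi$, $\Phi$ and $h$ are computed in turn by (F). ∎

**Lemma 3** (One far arm). *Let $S(w)=\sum_{j=0}^{L-1}(-1)^j(2j-1)!!\,w^{-2j}$, and define*
$$Q_x=\tfrac12z_x^2+\ln(\sqrt{2\pi}/\sigma_x),\qquad k_x(\zeta)=\ln(\mu_x-\zeta)-\ln S(z_x(\zeta)).$$
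*Then $|h(z_x)-Q_x-k_x|=O(\delta)$ on $(-\infty,\ell_x]$. The function $\ln S(z_x(\zeta))$ is analytic for $|\zeta-\mu_x|\ge R\sigma_x/8$, vanishes at infinity, and has modulus at most $\ln(3/2)$.*

*Proof.* For $j\le L$ we have $(2j-1)!!\le(2L)^j$. So for complex $|w|\ge R/8=3\sqrt L$, we get $|S(w)-1|\le\sum_{j\ge1}(2/9)^j<1/3$. This gives the second claim.

For real $w\ge R$, expand $e^{-s^2/2}$ inside $Y$ to $L$ terms. The remainder is at most $s^{2L}/(2^LL!)$, and so
$$|wY(w)-S(w)|\le(2L-1)!!\,w^{-2L}\le\delta.$$
Insert this in (3) with $w=-z_x$, noting that $S$ is even. ∎

**Lemma 4** (All far arms). *In $O(nL\log L)$ operations one can cut the line at $O(n)$ points, including all $\ell_x$, and compute for each resulting closed interval a function $D$ that is a polynomial of degree at most $L$ plus one expansion. Let $\mathcal Y$ be the set of arms that are far in the interior of the interval. If $\mathcal Y=\emptyset$, then $D=0$. Otherwise, for every $t$ in the interval, $D$ is analytic and*
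$$\Big|D(\zeta)-\sum_{x\in\mathcal Y}k_x(\zeta)\Big|=O(n\delta)\qquad\text{on }\ |\zeta-t|\le\tfrac19\min_{x\in\mathcal Y}(\mu_x-t).$$

*Proof.* **The sweep.** Let $\nu_1<\nu_2<\cdots$ be the distinct means. Move $t$ from $+\infty$ to $-\infty$, and keep the means already passed in consecutive groups, called *clusters*. Denote a cluster by its range $[a,b]$. There are three kinds of events.

- When $t$ passes a mean, that mean becomes a new cluster.
- Adjacent clusters $[a,b]$ and $[a',b']$, with $b<a'$, merge as soon as $b'-a\le(b'-t)/8$.
- When $t$ passes $\ell_x$, arm $x$ is *deposited* in the cluster containing $\mu_x$.

There are at most $3n$ events. A priority queue and a search tree process them in $O(n\log n)$ operations. Every cluster satisfies $b-a\le(b-t)/8$ at all times. Between events, adjacent clusters satisfy $b'-a>(b'-t)/8$.

Call a *phase* a maximal period in which a cluster keeps its members, its deposits, and its status as leftmost or not. There are $O(n)$ phases.

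**Expansions.** Consider a cluster with $m$ deposits, and put $\Delta=b-t$. Every deposited arm satisfies $|b-\mu_x|\le\Delta/8$ and $R\sigma_x\le\mu_x-t\le\Delta$. By Lemma 3,
$$k_x(\zeta)-\ln(b-\zeta)=\ln\Big(1-\frac{b-\mu_x}{b-\zeta}\Big)-\ln S(z_x(\zeta))$$
extends analytically to $|\zeta-b|\ge\Delta/4$, vanishes at infinity, and is bounded by $2$.

Let $G$ be the sum of $k_x$ over the deposits. Let $\tilde G$ be the expansion with center $b$ obtained by truncating its series after $L$ terms. By (T),
$$|G-\tilde G|\le2m\delta\qquad\text{for }|\zeta-b|\ge\Delta/2.\tag{4}$$
The expansion of $k_x$ about $\mu_x$ comes from rescaling the fixed series $\ln S$. Each deposit or merger changes the center of one expansion and adds it to another. This costs $O(L\log L)$ and preserves the first $L$ coefficients exactly.

**Polynomials.** Cut each phase of a cluster that is not leftmost into as few *segments* as possible on which $b-t$ changes by a factor of at most $9/8$. For a segment with right endpoint $t_0$, put $\Delta_0=b-t_0$, and replace $\tilde G$ by its degree-$L$ Taylor polynomial at $t_0$.

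On $|\zeta-t_0|\le\Delta_0/2$, we have $|\tilde G-m\ln\Delta_0|=O(m)$. By (T) and (4), the polynomial is within $O(m\delta)$ of $G$ on $|\zeta-t_0|\le\Delta_0/4$. For every $t$ in the segment, this disc contains the disc $|\zeta-t|\le(b-t)/9$.

Cut the line at all event times and segment endpoints. Let $D$ be the sum of the current polynomials and the expansion of the leftmost cluster. A cluster with deposits has $b\ge\min_{x\in\mathcal Y}\mu_x$, and a cluster without deposits contributes zero. Summing the errors gives the claimed bound.

**Counting segments.** The number of segments is at most a constant times
$$n+\int_{\mathbb R}\ \sum_{[a',b']\text{ not leftmost}}\frac{dt}{b'-t}.$$
If $[a',b']$ has left neighbor $[a,b]$, then
$$\frac1{b'-t}\le\frac{8(b'-a)}{(b'-t)^2}\le8\sum_{j:\ a\le\nu_j<b'}\frac{\nu_{j+1}-\nu_j}{(\nu_{j+1}-t)^2}.$$
For a given $t$, an index $j$ occurs for at most two clusters, and only if $t\le\nu_j$. Moreover,
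$$\int_{-\infty}^{\nu_j}\frac{\nu_{j+1}-\nu_j}{(\nu_{j+1}-t)^2}\,dt=1.$$
So the integral above is at most $16n$, and there are $O(n)$ segments. Each polynomial costs $O(L\log L)$, and running sums produce $D$ on all intervals. ∎

**Lemma 5** (Search inside a cell). *Let $E$ be a cell, $f=z_x^2/2+Q_E+D_E$, and $1\le K=O(L)$. In $O(L\log L)$ operations one can find a compact interval in $E$ that contains $\{t\in E:f(t)\le\min_Ef+K\}$ and on which $f$ has oscillation $O(L)$.*

*Proof.* Put $A=\sigma_x^{-2}+A_E$. By Proposition 2(c), $A/2\le f''\le3A/2$ on $E$. Evaluating $f'$ or $f''$ costs $O(L)$. The signs of $f'$ at the finite endpoints of $E$ reveal whether the minimizer $t^*$ is an endpoint.

Suppose it is, and let $s=|f'(t^*)|$. At distance $e$ from $t^*$, the excess $f-f(t^*)$ lies between $se+Ae^2/4$ and $se+3Ae^2/4$. Return the points of $E$ within distance $\min(K/s,\,2\sqrt{K/A})$ of $t^*$, where $K/0=\infty$. The oscillation is at most $4K$.

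Otherwise $f'(t^*)=0$. It suffices to find $\hat t$ with $|\hat t-t^*|\le A^{-1/2}$ and to return the points of $E$ within distance $(2\sqrt K+1)A^{-1/2}$ of $\hat t$. If $A_E=0$, then $f$ is quadratic and $t^*$ is explicit, so assume $A_E>0$.

Since $|D_E'|\le\sqrt{nA}$, the point $t^*$ lies within $\sqrt{n/A}$ of the minimizer of the quadratic $z_x^2/2+Q_E$. This gives a bracket in $E$ of length at most $2\sqrt{n/A}$. As $d(t)\ge A^{-1/2}$ on $E$, the function $d$ varies by a factor of at most $1+2\sqrt n$ on the bracket.

Bisect in the variable $\ln d(t)$, using the sign of $f'$. After $O(\log L)$ steps, this factor is at most $3/2$. The bracket then has length at most $d_0/2$, where $d_0$ is the minimum of $d$ on it.

Now run Newton's method for $f'=0$, projecting each iterate onto the bracket. There $|f'''|\le A/d_0$ and $f''\ge A/2$, so the errors satisfy $e_{j+1}\le e_j^2/d_0$. Hence
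$$e_j\le e_0\,(e_0/d_0)^{2^j-1}\le2\sqrt{n/A}\;2^{1-2^j}.$$
This is at most $A^{-1/2}$ after $O(\log L)$ steps. ∎
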